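# Planes and Quadrics: Which Invariances Noisy Invariant Pairs Can Identify

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant pair shows a learner two inputs that should receive the same prediction. When the variation to be ignored lies in a linear subspace, the GRIT method of Bai et al. (2025) learns it from noisy pairs, with an error that vanishes as pairs accumulate. The noise need only be conditionally centered, isotropic, and sub-Gaussian. We determine how far this guarantee extends to nonlinear invariances, a direction that Bai et al. leave open. When both endpoints are noisy, it does not extend. For every nonlinear geometry, a second geometry generates exactly the same pair distribution, and every learner has excess target risk at least of order $\sigma^3$ on one of the two, where $\sigma$ is the noise level. One clean endpoint moves the boundary by one degree: a scalar invariant with curved level sets is locally identifiable if and only if every level set lies in a quadric. For geometries of Hölder smoothness $\beta>1$, the minimax excess target risk with unlimited pairs has order $\sigma^{3\beta/(\beta+2)}$ with two noisy endpoints and $\sigma^{\min\{\beta,3\}}$ with one. For linear probes on a known nonlinear feature map, the worst-case rate with $k$ pairs is $\sigma^3+\sigma/\sqrt k$, and GRIT attains it after a covariance correction.

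| Stable geometry | Both endpoints noisy | One clean endpoint |
|---|---|---|
| Linear (Bai et al., 2025) | $0$ | $0$ |
| Linear in known quadratic features | $\sigma^3$ | $0$ |
| Linear in known smooth features | $\sigma^3$ | $\sigma^3$ |
| Unknown, Hölder smoothness $\beta>1$ | $\sigma^{3\beta/(\beta+2)}$ | $\sigma^{\min\{\beta,3\}}$ |

**Table 1: Curvature leaves an error that more pairs cannot remove.** Entries give the order of the minimax excess target risk as $k\to\infty$. The two middle rows refer to the worst feature map.

## 1 Introduction

A classifier that relies on backgrounds, colors, or imaging devices can fail once these factors stop tracking the label. Invariant pairs exhibit such variation directly, and several methods penalize disagreement within them (Heinze-Deml and Meinshausen, 2021; Mahajan et al., 2021). Bai et al. (2025) account for pairs being few and imperfect. Their method, GRIT, removes the leading eigenspace of the covariance of pair differences and then fits a linear probe. The pair-dependent term in its target-risk bound decays as $k^{-1/2}$. Given the clean signals, the noise must be centered, isotropic, and sub-Gaussian. Its law is otherwise unknown and may change from pair to pair.

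The bound requires the unstable variation to lie in a linear subspace. Bai et al. identify removing this requirement as the harder of two extensions, and they point to kernel PCA as an analogy. Noiseless pairs do identify shared content under nonlinear mixing (von Kügelgen et al., 2021), and known Gaussian noise can be deconvolved. Neither fact covers noise specified through two moments. This leads to our question: **Which nonlinear invariances survive pair noise, and how much target risk is unavoidable for the rest?**

Our lower bounds rest on one construction. Take two clean distributions that share their first two moments and differ by a deformation of size $c\sigma^3$. Admissible noise can make the second look exactly like the first plus Gaussian noise (Lemma 1). We obtain three results, summarized in Table 1.

1. **A characterization of identifiable invariances.** With two noisy endpoints, only the linear model is identifiable (Theorem 1). With one clean endpoint and a scalar invariant, the boundary is at quadric level sets (Theorem 2). The negative results apply to each individual geometry and to every learner.
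2. **Sharp error floors for smooth geometries.** We prove matching upper and lower bounds over Hölder classes (Theorem 3). A clean endpoint strictly improves the exponent at every smoothness level.
3. **The finite-pair rate for nonlinear feature maps.** When noise enters before a known feature map, a corrected GRIT attains $\sigma^3+\sigma/\sqrt k$, and no learner does better in general (Theorem 4).

## 2 Problem Setup: Curved Invariances and Pair Noise

Fix $r,s\ge1$, and put $d=r+s$, $n=2r+s$, and $I=[0,1]$. Let $\mathcal P_2$ denote the polynomials of degree at most two. A *quadric* is the zero set of a nonzero element of $\mathcal P_2$.

**Assumption 1 (Nonlinear predictive stability).** There is a $C^1$ diffeomorphism $\Phi:\mathbb R^r\times\mathbb R^s\to\mathbb R^d$, with domain of interest $\Omega=\Phi(I^d)$ and stable map $h(\Phi(t,v))=v$. The source $p$ and target $q$ are distributions of $(z,y)\in\Omega\times\{-1,1\}$ under which $(h(z),y)$ has the same law.

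We call $\Phi$ the *geometry* and the sets $L_v=\Phi(I^r\times\{v\})$, $v\in I^s$, its *leaves*. A shift may move inputs along leaves in a label-dependent way. An orthogonal $\Phi$ gives the stable subspace of Bai et al. We hold the stable marginal fixed, so their bridge covariate shift term is zero.

**Assumption 2 (Conditional pair noise).** The $k$ pairs are independent and identically distributed. A clean pair is
$$X=(x,x')=\Gamma(\theta):=(\Phi(t,v),\Phi(t',v)),$$
where $\theta=(t,t',v)\in I^n$ has a density $\pi$ bounded above and away from zero. The learner observes either *two-sided pairs* $\tilde X=X+\xi$ with $\xi\in\mathbb R^{2d}$, or *anchored pairs* $\tilde X=(x,\tilde x')$ with $\tilde x'=x'+\xi$. Given $X$, the noise has mean zero and covariance $\sigma^2\mathrm{Id}$, and $\mathbb E\exp(\langle u,\xi\rangle^2/(4\sigma^2))\le2$ for all unit $u$. The level $\sigma\in(0,1]$ is known.

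This is the noise condition of Bai et al. with sub-Gaussian constant $K=2$. A larger $K$ changes only constants. We call $\pi$ the *design*, and call it *symmetric* if exchanging $t$ and $t'$ preserves it. A *model* consists of a geometry, a design, and a noise law. Two models with the same $\sigma$ are *equivalent* if they give $\tilde X$ the same law.

**Target risk.** For a score $f$, let $R_q(f)=\mathbb E_q\log(1+e^{-yf(z)})$. The reference is the best stable probe,
$$R^*=\inf\{R_p(w^\top h+b):\|w\|\le B,\ b\in\mathbb R\}.$$
A learner knows $p$, observes the pairs, and returns any measurable score $\hat f$. For a class $\mathcal M$ of models, $\mathcal E_k(\mathcal M)$ is the infimum of $e$ such that some learner achieves $R_q(\hat f)\le R^*+e$ with probability at least $3/4$, for every model in $\mathcal M$ and every $(p,q)$ satisfying Assumption 1.

**Two model classes.** For $\beta>1$, let $\ell=\lceil\beta\rceil-1$. Using operator norms, define
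$$\|f\|_\beta=\|f(0)\|+\sum_{j=1}^{\ell}\sup\|D^jf\|+\sup_{z\ne z'}\frac{\|D^\ell f(z)-D^\ell f(z')\|}{\|z-z'\|^{\beta-\ell}}.$$
Fix $M\ge2$. The class $\mathcal H_\beta$ contains the models with $\|\Phi\|_\beta,\|\Phi^{-1}\|_\beta\le M$ and $1/M\le\pi\le M$.

Next, let $\phi:\mathbb R^d\to\mathbb R^N$ be a known smooth feature map whose derivatives grow at most polynomially. Put
$$H(x,x')=(\phi(x)-\phi(x'))(\phi(x)-\phi(x'))^\top,\qquad\Sigma=\mathbb EH(X).$$
The class $\mathcal D(\phi,g)$ contains the models in $\mathcal H_2$ for which $h=W\phi$ on $\Omega$ with $\|W\|\le M$, and every nonzero eigenvalue of $\Sigma$ is at least $g>0$. This is the linear-probe setting of Bai et al., with noise entering before the feature map.

Constants $c,C>0$ may depend on $d,\beta,M,\phi,g$, or on a fixed geometry and design. They never depend on $\sigma$, $k$, or $B$.

## 3 Corrected Constraints: Estimating Invariance Before Fitting

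Let $\Delta$ be the Laplacian in the noisy coordinates, and put $\mathcal A=1-\frac{\sigma^2}{2}\Delta$. Assumption 2 gives
$$\mathbb E[\mathcal AQ(\tilde X)\mid X]=Q(X)\qquad(Q\in\mathcal P_2).\tag{1}$$
This correction is classical in measurement-error analysis (Wolter and Fuller, 1982; Chesher, 1991; Evdokimov and Zeleneev, 2023).

**Corrected GRIT.** For $\mathcal D(\phi,g)$, compute $\hat\Sigma=k^{-1}\sum_j\mathcal AH(\tilde X_j)$. Let $\hat P$ project onto its eigenvectors with eigenvalue above $g/4$. Minimize $R_p(w^\top\phi+b)$ subject to $\hat Pw=0$ and $\|w\|\le BM$.

The correction matters even in a simple case. Take $\Phi=\mathrm{id}$ on $\mathbb R^2$, the uniform design, anchored Gaussian noise, and $\phi(z)=(z_2,z_1+z_2^2)$. The uncorrected pair covariance has off-diagonal entry $\sigma^2$ and diagonal gap $1/6+O(\sigma^2)$. Its leading eigenvector is therefore off by an angle of order $\sigma^2$.

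**Local constraints.** For $\mathcal H_\beta$, we search over scalar functions in $\mathcal F=\{f:\|f\|_\beta\le M\}$. Let $f_\tau$ be the convolution of $f$, at bandwidth $\tau$, with a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\ell$. Choose centers $a$ forming a maximal $\lambda$-separated subset of a known ball. The ball contains $\Omega\times\Omega$ for two-sided pairs and $\Omega$ for anchored pairs.

For two-sided pairs, fix a smooth $\chi\ge0$ that equals one on the ball of radius two and vanishes outside radius three. For multi-indices $|\alpha|\le\ell$, put
$$\chi_{a,\alpha}(Z)=\chi\Big(\frac{Z-a}{\lambda}\Big)\Big(\frac{Z-a}{\lambda}\Big)^\alpha,\qquad F(z,z')=f_\lambda(z)-f_\lambda(z'),$$
$$T_{a,\alpha}(f)=\frac1{k\lambda^n}\sum_j\mathcal A(\chi_{a,\alpha}F)(\tilde X_j).\tag{2}$$
For anchored pairs, put $\tau=\max\{\sigma,\lambda\}$ and
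$$T_a(f)=\frac1{k\lambda^d}\sum_j\mathbf 1\{\|x_j-a\|\le2\lambda\}\big(f_\tau(x_j)-\mathcal Af_\tau(\tilde x'_j)\big).\tag{3}$$
The learner minimizes $R_p(Bf+b)$ over $f\in\mathcal F$ and $b\in\mathbb R$, subject to $|T(f)|\le C_1\varepsilon$ for every statistic. This is a convex problem. Appendix B specifies $\lambda$ and $\varepsilon$.

## 4 Theoretical Analysis

### 4.1 What does an error in the leaves cost?

Define $\operatorname{osc}f=\sup_v\sup_{x,x'\in L_v}|f(x)-f(x')|$. Two geometries *cross at scale $\epsilon$* if there are $v,v'$ with $\|v-v'\|\ge\epsilon$ such that each of the leaves $L_v,L_{v'}$ of the first meets each of the leaves $L_v,L_{v'}$ of the second.

**Proposition 1 (From leaves to risk).**

(a) Under Assumption 1, $R_q(f)\le R_p(f)+\operatorname{osc}f$.

(b) Suppose $\mathcal M$ contains two models that cross at scale $\epsilon$ and whose $k$-pair laws are within total variation distance $1/4$. Then $\mathcal E_k(\mathcal M)\ge\frac15\min\{1,B\epsilon\}$.

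Call a geometry and design *ambiguous* if the following holds for all $\sigma\in(0,1]$ and $0<\epsilon\le c\sigma^3$. The model with independent Gaussian noise is equivalent to a model whose geometry $\Phi_1$ has the same $\Omega$, satisfies $\sup\|\Phi_1-\Phi\|\le C\epsilon$, and crosses $\Phi$ at scale $\epsilon$.

Ambiguity forces excess risk $c\min\{1,B\sigma^3\}$ for every $k$. This holds even for a learner who is told that one of these two models is correct.

### 4.2 Which geometries do two noisy endpoints identify?

Let $\mathcal U$ be the span of all clean differences $x-x'$. Its dimension is at least $r$. Equality means that the leaves lie in parallel $r$-dimensional planes, which is the linear model.

**Theorem 1 (Only linear geometries are identifiable).** Consider two-sided pairs.

(a) If $\dim\mathcal U=r$, every equivalent model has the same $\mathcal U$, so its leaves are parallel to the same subspace.

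(b) If $\dim\mathcal U>r$, the geometry is ambiguous under every symmetric design.

Linearity is therefore necessary for identification under this noise condition. The failure is unrelated to coverage, since the design may resample each entire leaf uniformly.

### 4.3 What does a clean anchor add?

GRIT uses only differences, so it cannot tell which endpoint carries the noise. A clean anchor reveals the first two moments of the partner separately at every location. These are enough to test whether the partner stays on a quadric.

**Theorem 2 (The boundary is at quadrics).** Consider anchored pairs and any design.

(a) If some leaf lies in no quadric, the geometry is ambiguous.

(b) Let $s=1$, and suppose every leaf lies in a quadric but none lies in a hyperplane. There is $\eta>0$, depending only on $\Phi$, such that on each leaf of each equivalent model, $h$ is either constant or varies by more than $\eta$.

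(c) Let $s=1$, and suppose every leaf is the full intersection of $\Omega$ with a quadric. Then $h$ is constant on every leaf of every equivalent model.

In (b), $h$ is invariant in every equivalent model whose geometry is uniformly close to $\Phi$. Parts (a) and (b) thus characterize local identifiability for curved hypersurface leaves. For example, $h=z_2-z_1^2$ is ambiguous with two noisy endpoints and identifiable with a clean anchor. The map $h=z_2-z_1^3$ is ambiguous in both cases.

### 4.4 Sharp floors for smooth geometries

**Theorem 3 (Minimax floor).** Let $\beta>1$. Put $\kappa=3\beta/(\beta+2)$ for two-sided pairs and $\kappa=\min\{\beta,3\}$ for anchored pairs. For all $\sigma\in(0,1]$, $B>0$, and $k\ge1$,
$$c\min\{1,B\sigma^\kappa\}\le\mathcal E_k(\mathcal H_\beta)\le C\min\Big\{1,B\big(\sigma^\kappa+k^{-1/(10d+2)}\big)\Big\}.$$

The two-sided exponent comes from a balance. A ripple of wavelength $\lambda$ may have height $\lambda^\beta$, and noise can hide a height of $\sigma^3/\lambda^2$. At $\beta=3$, a clean anchor lowers the floor from $\sigma^{9/5}$ to $\sigma^3$. Polynomially many pairs reach each floor, although we have not optimized the exponent of $k$.

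### 4.5 Finite-pair rate for a known feature map

**Theorem 4 (Corrected GRIT and its optimality).**

(a) For either observation scheme and $k\ge C$, corrected GRIT attains $\mathcal E_k(\mathcal D(\phi,g))\le CB(\sigma^3+\sigma/\sqrt k)$.

(b) For $k\ge C$, one has $\mathcal E_k(\mathcal D(\phi,g))\le CB\sigma/\sqrt k$ if $\phi$ is linear, or if $\phi$ is quadratic and the pairs are anchored.

(c) For each scheme there are $\phi$ and $g$ such that, for all $\sigma,k,B$,
$$\mathcal E_k(\mathcal D(\phi,g))\ge c\min\{1,B(\sigma^3+\sigma/\sqrt k)\}.$$
For two-sided pairs, $\phi$ can be quadratic.

For these feature maps, the $k^{-1/2}$ improvement ends at about $\sigma^{-4}$ pairs. The two stable maps in the lower bound differ in a single coefficient.

## 5 Related Work

**Learning invariances from pairs.** Bai et al. (2025) show that their rate is attained by GRIT's fitted predictor on certain instances, and that their subspace estimator is minimax under Gaussian noise. Both lower bounds vanish as $k$ grows. Proposition 1(a) adapts their coupling argument. Content identification in von Kügelgen et al. (2021) assumes that views share content exactly. Gresele et al. (2019) also distinguish one noiseless view from two noisy views, with independent latent sources corrupted before mixing.

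**Measurement error.** Polynomial errors-in-variables models admit consistent corrections (Hausman et al., 1991), as does quadric fitting under Gaussian errors (Kukush et al., 2004). The closest upper-bound technique is that of Evdokimov and Zeleneev (2023). Their second-order correction leaves an $O(\sigma^3)$ remainder, and they remove further orders when errors are independent of the signal. We show that under Assumption 2 no procedure removes the third-order remainder in general.

**Estimating curved supports.** With known Gaussian noise, manifolds can be estimated at logarithmic rates (Genovese et al., 2012). Identification is also possible under certain unknown noise laws independent of the signal (Gassiat et al., 2022). Puchkin and Spokoiny (2019) allow conditionally centered noise and obtain minimax rates when its magnitude shrinks with the sample size. These results do not give a floor at a fixed noise level. We know of no earlier version of Theorems 1–3.

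**Common noisy versions of two distributions.** Conditionally centered noise corresponds to convex order (Strassen, 1965). Bołbotowski and Bouchitté (2024) relate the smallest variance of a common convex-order majorant to a second-order Beckmann problem. Lemma 1 is a third-order relative of their result. It shares the device of writing a discrepancy as a divergence, and it also fixes the conditional covariance and controls the tails.

## 6 Discussion and Conclusion

Two known noise moments identify linear invariances. For a scalar invariant, a clean anchor extends identification to quadrics. Beyond these cases, reducing noise or keeping one endpoint exact can help after additional pairs have stopped helping. The lower bounds use the freedom in Assumption 2 for higher noise moments to depend on the signal, so a consistent nonlinear extension of GRIT needs a stronger noise model.

Our constants are for fixed dimension, and we report no experiments. The optimal power of $k$ in Theorem 3 remains open, as does a full anchored characterization for $s>1$.

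## Appendix A: Identifiability and Lower Bounds

### A.1 Proof of Proposition 1

For (a), couple $p$ and $q$ so that they share $(h(z),y)$, and use that the logistic loss is 1-Lipschitz.

For (b), we build one source and two targets with opposite labels. For $a,b\in\{v,v'\}$, choose a point $z_{ab}$ in both domains with $h_0=a$ and $h_1=b$. Let

- $p$ be uniform on $(z_{vv},1)$ and $(z_{v'v'},-1)$;
- $q_0$ be uniform on $(z_{vv'},1)$ and $(z_{v'v},-1)$;
- $q_1$ be $q_0$ with the labels reversed.

Then $(p,q_i)$ satisfies Assumption 1 in model $i$, and $R^*\le\log(1+e^{-B\epsilon/2})$ in both models. Every score satisfies $R_{q_0}(f)+R_{q_1}(f)\ge2\log2$ by convexity.

Let $E=\{R_{q_0}(\hat f)\ge\log2\}$. The total variation bound gives $\mathbb P_0(E)+\mathbb P_1(E^c)\ge3/4$. In one model, the target risk is therefore at least $\log2$ with probability at least $3/8$. Finally, concavity and monotonicity give $\log2-\log(1+e^{-u/2})\ge\frac15\min\{1,u\}$. ∎

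### A.2 Noise that hides a deformation

Let $\gamma$ be the density of $N(0,\sigma^2\mathrm{Id})$ on $\mathbb R^{d'}$.

**Lemma 1 (Exact masking).** Fix $m,d',L\ge1$. There is $c_0\in(0,1/10]$ with the following property. Let $0<\sigma\le\lambda$. Let $a_0:I^m\to\mathbb R^{d'}$ be $C^1$ with $\|Da_0\|\le L\lambda$, and let $a_1:I^m\to\mathbb R^{d'}$ be measurable. Let $\pi_0,\pi_1$ be probability densities on $I^m$ with $1/L\le\pi_0\le L$. Suppose
$$\int Q(a_0)\pi_0=\int Q(a_1)\pi_1\qquad(Q\in\mathcal P_2),\tag{4}$$
$$e:=\lambda^{-1}\|a_1-a_0\|_\infty+\|\pi_1-\pi_0\|_\infty\le c_0(\sigma/\lambda)^3.\tag{5}$$
Then there are densities $\nu_\theta\le1.1\,\gamma(\cdot-a_0(\theta))$, with mean $a_1(\theta)$ and covariance $\sigma^2\mathrm{Id}$, such that
$$\int\nu_\theta\,\pi_1(\theta)\,d\theta=\int\gamma(\cdot-a_0(\theta))\,\pi_0(\theta)\,d\theta.\tag{6}$$

*Proof.* We add a small signed density to each Gaussian. It repairs the conditional moments, and it cancels in the mixture because it is a divergence in $\theta$. Rescale and translate so that $\lambda=1$ and $a_0(0)=0$.

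**Step 1: the moment defect.** Give $\mathcal P_2$ the coefficient norm. Define a linear functional on it by
$$\mu_\theta(Q)=\pi_1(\theta)(\gamma*Q)(a_1(\theta))-\pi_0(\theta)(\gamma*Q)(a_0(\theta)).$$
Then $\|\mu_\theta\|\le Ce$. Since $\gamma*Q\in\mathcal P_2$, equation (4) gives $\int\mu_\theta\,d\theta=0$.

**Step 2: local representation.** Monomials are linearly independent on the unit ball. Hence there are smooth $b_\alpha$ supported there with $\int b_\alpha(u)u^{\alpha'}du=\mathbf 1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le2$. For a functional $\mu$ and a point $a$, put
$$\mathsf B[a,\mu](z)=\sigma^{-d'}\sum_{|\alpha|\le2}\mu\Big(\Big(\frac{\cdot-a}{\sigma}\Big)^\alpha\Big)\,b_\alpha\Big(\frac{z-a}{\sigma}\Big).$$
This function is linear in $\mu$ and supported within distance $\sigma$ of $a$. It satisfies $\int Q\,\mathsf B[a,\mu]=\mu(Q)$ for $Q\in\mathcal P_2$. Differentiating in $a$ gives $\int Q\,\nabla_a\mathsf B[a,\mu]=0$. For bounded $a$,
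$$|\mathsf B[a,\mu]|\le C\sigma^{-d'-2}\|\mu\|,\qquad\|\nabla_a\mathsf B[a,\mu]\|\le C\sigma^{-d'-3}\|\mu\|.$$

**Step 3: cancellation.** Let $\mu^{(i)}$ be the average of $\mu_\theta$ over $\theta_{i+1},\dots,\theta_m$, so that $\mu^{(0)}=0$ and $\mu^{(m)}=\mu$. Let $J_i(\theta)$ be the integral of $\mu^{(i)}-\mu^{(i-1)}$ in the $i$th coordinate from $0$ to $\theta_i$. Then $\|J_i\|\le Ce$, and $J_i=0$ when $\theta_i\in\{0,1\}$. Define
$$S_\theta=\mathsf B[a_0(\theta),\mu_\theta]+\sum_{i=1}^m\partial_ia_0(\theta)\cdot\nabla_a\mathsf B[a_0(\theta),J_i(\theta)].$$
Step 2 gives $\int QS_\theta=\mu_\theta(Q)$. For fixed $z$ and almost every $\theta$,
$$S_\theta(z)=\sum_i\partial_{\theta_i}\big\{\mathsf B[a_0(\theta),J_i(\theta)](z)\big\}.$$
The $i$th expression in braces is Lipschitz in $\theta_i$ and vanishes at both endpoints. Hence $\int S_\theta(z)\,d\theta=0$.

**Step 4: positivity.** On the support of $S_\theta$ we have $\gamma(z-a_0(\theta))\ge c\sigma^{-d'}$, while $|S_\theta|\le Ce\sigma^{-d'-3}$. For small $c_0$, it follows that $|S_\theta|\le0.04\,\pi_0\gamma(\cdot-a_0)$ and $\pi_0/\pi_1\le1.05$. Set
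$$\nu_\theta=\frac{\pi_0(\theta)\gamma(\cdot-a_0(\theta))+S_\theta}{\pi_1(\theta)}.$$
It is nonnegative and obeys the stated upper bound. Also $\int Q\nu_\theta=(\gamma*Q)(a_1(\theta))$, which gives its mass, mean, and covariance. Step 3 gives (6). ∎

**The noise is admissible.** For standard normal $G$, one has $\mathbb Ee^{(G+u)^2/4}=\sqrt2\,e^{u^2/2}$. Condition (5) gives $\|a_1-a_0\|\le\sigma/10$. Concatenate at most two independent noises from Lemma 1 with any number of independent $N(0,\sigma^2)$ coordinates. The exponential moment in Assumption 2 is then at most $1.21\sqrt2\,e^{1/100}<2$. In every application, $a_1$ is injective, so conditioning on $\theta$ is conditioning on the clean signal. The explicit formulas are measurable in any additional parameters.

Let $\mathbf m$ be the vector of monomials of degree at most two, and put $\mathsf G(a)=\int\mathbf m(a)\mathbf m(a)^\top d\theta$. For continuous $a$, this matrix is positive definite exactly when the image of $a$ lies in no quadric.

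**Lemma 2 (Matching moments by reweighting).** Suppose $\|a_0\|_\infty\le L$, $\mathsf G(a_0)\succeq\mathrm{Id}/L$, and $\pi_0\ge1/L$. If $\|a_1-a_0\|_\infty\le c$, some density $\pi_1$ satisfies (4) and $\|\pi_1-\pi_0\|_\infty\le C\|a_1-a_0\|_\infty$. The constants depend only on $L$ and $d'$.

*Proof.* For small $c$, $\mathsf G(a_1)\succeq\mathrm{Id}/(2L)$. Take
$$\pi_1=\pi_0+\mathbf m(a_1)^\top\mathsf G(a_1)^{-1}\int\big(\mathbf m(a_0)-\mathbf m(a_1)\big)\pi_0.$$
This satisfies (4), including unit mass. The correction has the stated size, so $\pi_1$ is positive. ∎

### A.3 Proof of Theorem 1

Write $\delta=x-x'$. The observed difference has second moment $\mathbb E\delta\delta^\top+2\sigma^2\mathrm{Id}$, and $\mathbb E\delta\delta^\top$ has range $\mathcal U$. This proves (a).

For (b), we make two leaves cross, restore the moments by a change elsewhere, and apply Lemma 1.

**Step 1: the moments can be adjusted freely.** Let $\mathcal Q$ consist of the polynomials $Q_1(x+x')+\delta^\top A\delta$, where $Q_1\in\mathcal P_2$ and $A$ is symmetric with range in $\mathcal U$. Consider smooth $\mathcal U$-valued fields $V$ compactly supported in the interior of $\Omega$, and bounded symmetric functions $\omega$ on $I^n$. Define $\mathsf M(V,\omega)\in\mathcal Q^*$ by
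$$\mathsf M(V,\omega)(Q)=\int Q\big(x+V(x),x'+V(x')\big)(\pi+\omega)\,d\theta.$$

We claim that the derivative of $\mathsf M$ at zero is onto. Suppose its range annihilates $Q$. The direction $\omega=Q\circ\Gamma$ shows that $Q$ vanishes on all clean pairs. Taking $t=t'$ shows that $Q_1$ vanishes on $2\Omega$, so $Q_1=0$. By symmetry of the design, the derivative in direction $V$ is then
$$2\,\mathbb E[\delta^\top A(V(x)-V(x'))]=4\,\mathbb E[\delta^\top AV(x)].$$
It vanishes for every $V$, and $A\delta\in\mathcal U$, so $\mathbb E[A\delta\mid x]=0$. Symmetry again gives $A\,\mathbb E\delta\delta^\top=2\,\mathbb E[A\delta x^\top]=0$. Hence $A=0$, proving the claim.

Fix a finite-dimensional space $E_0$ of directions $(V,\omega)$ that the derivative maps isomorphically onto $\mathcal Q^*$.

**Step 2: a crossing.** The fields in $E_0$ vanish outside one compact subset of the interior of $\Omega$. Choose an interior $v$ so close to $\partial I^s$ that they vanish near $L_v$. Take three distinct interior points $x_i=\Phi(t_i,v)$, $i=0,1,2$.

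Since $\dim\mathcal U>r$, some $u\in\mathcal U$ has $Dh(x_1)u\ne0$. For small $\epsilon$, put
$$v'=h(x_1+\epsilon u),\qquad u'=\Phi(t_2,v)-\Phi(t_2,v').$$
Then $c\epsilon\le\|v'-v\|\le C\epsilon$ and $\|u'\|\le C\epsilon$. Both $L_v$ and $L_{v'}$ lie in $x_1+\mathcal U$, so $u'\in\mathcal U$.

Let $\chi_1,\chi_2$ be fixed smooth cutoffs equal to one near $x_1,x_2$, with small disjoint supports avoiding $x_0$. Put $V=\epsilon u\chi_1+u'\chi_2$. This field lies in a fixed finite-dimensional space, and $\mathsf M$ is polynomial on such spaces. The implicit function theorem gives $(V_0,\omega)\in E_0$ of size $O(\epsilon)$ with
$$\mathsf M(V+V_0,\omega)=\mathsf M(0,0).$$

For small $\epsilon$, $\Phi_1=(\mathrm{id}+V+V_0)\circ\Phi$ is a geometry with the same $\Omega$, and $\pi+\omega$ is a symmetric design. At the four points
$$x_0,\qquad\Phi(t_0,v'),\qquad x_1+\epsilon u,\qquad x_2,$$
the values of $(h,h_1)$ are $(v,v)$, $(v',v')$, $(v',v)$, and $(v,v')$. The geometries therefore cross at scale $c\epsilon$.

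**Step 3: equivalence.** The new differences remain in $\mathcal U$. On pairs with $\delta\in\mathcal U$, every quadratic polynomial is an element of $\mathcal Q$ plus a part odd in $\delta$. The odd part has mean zero under both symmetric designs, so (4) holds in $\mathbb R^{2d}$. For $\epsilon\le c\sigma^3$, Lemma 1 with $a_0=\Gamma$ and $\lambda=1$ makes the two models equivalent. Rescaling $\epsilon$ by a constant finishes the proof. ∎

### A.4 Proof of Theorem 2

**Part (a).** We deform the leaves and hide the deformation separately at each anchor. The matrix $\mathsf G(\Phi(\cdot,v))$ is continuous in $v$. It is therefore uniformly positive definite on some closed cube $J\subset I^s$ with nonempty interior. Let $v_*$ be the center of $J$.

Choose a smooth $\zeta:\mathbb R^d\to\mathbb R^s$, compactly supported in the interior of $I^r\times J$, that equals $0,e_1,-e_1$ near three points $(t_i,v_*)$. Define
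$$\Psi^{-1}(t,v)=(t,v+\epsilon\zeta(t,v)),\qquad\Phi_1=\Phi\circ\Psi.\tag{7}$$
For small $\epsilon$, this geometry has the same $\Omega$ and has stable map $h_1=h+\epsilon\,\zeta\circ\Phi^{-1}$. It crosses $\Phi$ at the values $v_*$ and $v_*+\epsilon e_1$.

Keep the law of the anchor. Its density in the new coordinates is still bounded above and away from zero. For an anchor $x$, put
$$a_0=\Phi(\cdot,h(x)),\qquad a_1=\Phi_1(\cdot,h_1(x)),$$
and let $\pi_0$ be the original conditional density of $t'$.

If $h(x)\notin J$, then $a_0=a_1$ and we change nothing. Otherwise $\|a_1-a_0\|_\infty\le C\epsilon$, and Lemma 2 supplies a new conditional density $\pi_1$. For $\epsilon\le c\sigma^3$, Lemma 1 supplies noise that reproduces the law of $\tilde x'$ given $x$. All constants are uniform in $x$.

**Parts (b) and (c).** The argument is a maximum principle. We first show that some $\eta>0$ has the following property:

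$(*)$ For each $v$, some $Q\in\mathcal P_2$ vanishes on $L_v$ and nowhere on $\Omega\cap\{v-\eta\le h<v\}$.

In (c) this holds with $\eta=1$. In (b), let $Q\ne0$ vanish on $L_v$, and suppose $\nabla Q(x_0)=0$ at some $x_0\in L_v$. Then $Q$ is a quadratic form in $x-x_0$. This form vanishes on the tangent cone of $L_v$ at $x_0$, hence on the tangent hyperplane, so it factors into two linear forms. Thus two hyperplanes cover $L_v$. The tangent space of $L_v$ then takes at most two values on a dense set. By continuity and connectedness it is constant. This puts $L_v$ in a hyperplane, which is excluded.

Therefore $\nabla Q\ne0$ on $L_v$. The tangential derivatives vanish, so $\partial_v(Q\circ\Phi)(t,v)\ne0$ for all $t$. The pairs $(v,Q)$ with $\|Q\|=1$ and $Q|_{L_v}=0$ form a compact set. Uniform continuity and Rolle's theorem now give $(*)$.

Consider an equivalent model. It has the same anchor law, hence the same $\Omega$. By (1), it also has the same $\mathbb E[Q(x')\mid x]$ for almost every $x$.

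Suppose $h$ is nonconstant on one of its leaves $L'$ and varies there by at most $\eta$. Let $x^*$ maximize $h$ on $L'$, and take $Q$ from $(*)$ at $v=h(x^*)$. The set in $(*)$ is connected, so we may assume $Q<0$ on it. Then $Q\le0$ on $L'$, and $Q$ is not identically zero there.

Let anchors approach $x^*$ within the full-measure set where the conditional expectations agree. In the original model, $\mathbb E[Q(x')\mid x]\to0$. In the equivalent model, its limit superior is negative, because the conditional density of $t'$ is bounded below. This contradiction proves both parts. ∎

### A.5 Lower bounds in Theorems 3 and 4

We construct crossing models and apply Proposition 1(b). It suffices to take $r=s=1$. Further coordinates can be added with identity geometry, independent uniform design, and independent Gaussian noise. For Theorem 4, append the extra stable coordinates to $\phi$.

**Two-sided pairs.** Let $1/\lambda$ be an integer with $\lambda\ge\sigma$, and put $\psi(u)=\cos2\pi u$. Use the uniform design and
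$$\Phi_i(t,v)=\Big(t,\ v+(-1)^i\frac\epsilon2\,\psi(t/\lambda)\Big),\qquad i=0,1.$$
Here $h_1-h_0=\epsilon\psi(z_1/\lambda)$. Since $\psi$ takes the values $0$ and $\pm1$, the geometries cross at $1/2$ and $1/2+\epsilon$.

Fix $v$ and an integer $0\le l<1/\lambda$, and put $a_i(u)=\Phi_i(\lambda(l+u),v)$ for $u\in I$. Because $\int_0^1\psi=\int_0^1u\psi=0$, equation (4) holds with uniform densities. Lemma 1 therefore applies whenever
$$\epsilon\le c_0\sigma^3/\lambda^2.\tag{8}$$
Give model 0 Gaussian noise. In model 1, give each endpoint, independently, the noise from Lemma 1 for its own $v$ and $l$. Conditional on $v$, the observed endpoints are independent and have the same law in both models. The models are equivalent.

For Theorem 3, take $1/\lambda=\lfloor\sigma^{-3/(\beta+2)}\rfloor$ and $\epsilon=c_1\lambda^\beta$. A small $c_1$ ensures (8) and membership in $\mathcal H_\beta$. Also $\epsilon\ge c_1\sigma^{3\beta/(\beta+2)}$.

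**Anchored pairs.** Take $\lambda=1$ if $\beta\ge3$, and $1/\lambda=\lfloor1/\sigma\rfloor$ otherwise. Put
$$\rho=c_1\lambda^\beta,\qquad\epsilon=c_2\rho(\sigma/\lambda)^3,\qquad\Phi_0(t,v)=(t,\ v+\rho\cos(2\pi t/\lambda)).$$
Model 0 has the uniform design and Gaussian noise. Obtain $\Phi_1$ from $\Phi_0$ by (7), with $J=I$, and keep the anchor law.

Fix an anchor with $h_0=v$ and an interval $[l\lambda,(l+1)\lambda]$. Over this interval, the two leaves through the anchor differ only in the second coordinate, by at most $C\epsilon$. The affine map
$$z\mapsto\big(z_1/\lambda-l,\ (z_2-v)/\rho\big)$$
sends the first leaf to the fixed curve $(u,\cos2\pi u)$. This curve lies in no quadric. Indeed, a polynomial vanishing on it would vanish on its analytic continuation, and so on every horizontal line of height in $[-1,1]$.

Condition (4) is affine invariant. Lemma 2 thus gives matching weights with
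$$\|\pi_1-1\|_\infty\le C\epsilon/\rho=Cc_2(\sigma/\lambda)^3.$$
Since $\rho\le\lambda$, condition (5) holds for small $c_2$. Applying Lemma 1 on every interval and at every anchor gives an equivalent model. For small $c_1,c_2$, both designs lie in $[1/2,2]$ and both models belong to $\mathcal H_\beta$. Finally, $\epsilon\ge c\sigma^{\min\{\beta,3\}}$.

**Known feature maps.** Use both constructions with $\lambda=1$ and $\epsilon=c\sigma^3$.

For two-sided pairs, replace the cosine by $\psi(u)=12u^2-12u+2$, cut off smoothly outside $I$ when defining $\Phi_i$. It has the same two vanishing integrals and takes the values $0,\pm1$. Set $\phi=(z_2,\psi(z_1))$. For anchored pairs, set $\phi=(h_0,\zeta\circ\Phi_0^{-1})$.

In each case, $h_i=\phi_1+\epsilon_i\phi_2$ with $|\epsilon_i|\le\epsilon$. Thus $\Sigma$ has rank at most one. Its trace is at least $\mathbb E(\phi_2(x)-\phi_2(x'))^2\ge c$, so the models belong to $\mathcal D(\phi,g)$ for a fixed $g$.

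For the other term, take $\epsilon=c\sigma/\sqrt k$. Give both models Gaussian noise and uniform $t'$, keeping the anchor law in the anchored case. Clean pairs can be coupled within distance $C\epsilon$, with equal anchors when required. The $k$-pair Kullback–Leibler divergence is then at most $Ck\epsilon^2/\sigma^2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$. Taking the larger of the two lower bounds proves Theorem 4(c). ∎

## Appendix B: Upper Bounds

### B.1 Bias and two local inequalities

Let $G$ be a $C^3$ function. Apply (1) to its quadratic Taylor polynomial at $X$, and bound the remainder and its Laplacian. This gives
$$\big|\mathbb E[\mathcal AG(\tilde X)\mid X]-G(X)\big|\le C\,\mathbb E\Big[(\sigma+\|\xi\|)^3\sup_{[X,\tilde X]}\|D^3G\|\ \Big|\ X\Big].\tag{9}$$
For $f\in\mathcal F$ and $\tau\le1$, Taylor expansion against the smoothing kernel gives
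$$\|f_\tau-f\|_\infty\le C\tau^\beta,\qquad\|D^jf_\tau\|_\infty\le C\tau^{\min\{\beta-j,0\}}\quad(j=1,2,3).\tag{10}$$
Define the clean counterparts of (2) and (3):
$$T^0_{a,\alpha}(f)=\lambda^{-n}\mathbb E\big[\chi_{a,\alpha}(X)(f(x)-f(x'))\big],$$
$$T^0_a(f)=\lambda^{-d}\mathbb E\big[\mathbf 1\{\|x-a\|\le2\lambda\}(f(x)-f(x'))\big].$$
In $\mathcal H_\beta$, the maps $\Phi$ and $\Gamma$ are bi-Lipschitz. A ball of radius $\rho$ therefore has probability at most $C\rho^d$ under $x$ and at most $C\rho^n$ under $X$.

**Lemma 3 (Two-sided statistics control oscillation).** There is $\lambda_0>0$ such that, for $f\in\mathcal F$ and $\lambda\le\lambda_0$,
$$\operatorname{osc}f\le C\max_{a,\alpha}|T^0_{a,\alpha}(f)|+C\lambda^\beta.$$

*Proof.* We test the pair difference against its own local polynomial approximation. Write $u(\theta)=f(x)-f(x')$, and fix $\theta_0\in I^n$. Put $X_0=\Gamma(\theta_0)$. Let $\Lambda$ be a left inverse of $D\Gamma(\theta_0)$ with $\|\Lambda\|\le C$, and put $G(\theta)=\Lambda(\Gamma(\theta)-X_0)$. Then $G(\theta_0)=0$ and $DG(\theta_0)=\mathrm{Id}$.

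On polynomials of degree at most $\ell$, consider the map from $Q$ to the degree-$\ell$ Taylor polynomial of $Q\circ G$ at $\theta_0$. It is unitriangular with bounded entries. Hence some $Q_0$ with bounded coefficients satisfies
$$|u(\theta)-Q_0(G(\theta))|\le C\|\theta-\theta_0\|^\beta.$$
Put $Q=Q_0(\lambda\,\cdot)$, so that $|u(\theta_0)|\le\|Q\|$ in coefficient norm.

Choose a center $a$ within $\lambda$ of $X_0$. The function $\chi((Z-a)/\lambda)\,Q(\Lambda(Z-X_0)/\lambda)$ is a combination of the $\chi_{a,\alpha}$ with coefficients $O(\|Q\|)$. Clean pairs in its support have $\|\theta-\theta_0\|\le C\lambda$. Therefore
$$\lambda^{-n}\mathbb E\Big[\chi\Big(\frac{X-a}{\lambda}\Big)Q(G(\theta)/\lambda)^2\Big]\le C\|Q\|\Big(\max_\alpha|T^0_{a,\alpha}(f)|+\lambda^\beta\Big).$$

The set $I^n$ contains a cube of side $c\lambda$, with a vertex at $\theta_0$, on which the cutoff equals one. On that cube,
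$$G(\theta_0+\lambda w)/\lambda=w+O(\lambda^{\min\{\beta-1,1\}}).$$
For small $\lambda$, equivalence of norms on polynomials bounds the left side below by $c\|Q\|^2$. Divide by $\|Q\|$ and take the supremum over $\theta_0$. ∎

**Lemma 4 (Anchored statistics control oscillation).** For $\lambda\le1$ and $f$ Lipschitz on $\Omega$,
$$\operatorname{osc}f\le C\max_a|T^0_a(f)|+C\lambda\operatorname{Lip}(f).$$

*Proof.* We use anchors near the maximum of $f$ on a leaf. Let $x^*$ maximize $f$ on $L_v$, and choose a center $a$ within $\lambda$ of it. The event $\|x-a\|\le2\lambda$ has probability at least $c\lambda^d$. On this event,
$$f(x)-f(x')\ge\big[f(x^*)-f(\Phi(t',v))\big]-C\lambda\operatorname{Lip}(f).$$
The bracket is nonnegative, and the density of $t'$ given $x$ is at least $M^{-2}$. Hence
$$f(x^*)-\int f(\Phi(t',v))\,dt'\le C|T^0_a(f)|+C\lambda\operatorname{Lip}(f).$$
Apply the same argument to $-f$ and add. ∎

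### B.2 Upper bound in Theorem 3

We show that all stable probes are feasible and that all feasible functions have small oscillation. Choose

- for two-sided pairs, $\lambda=\max\{\sigma^{3/(\beta+2)},k^{-1/(10d+2\beta)}\}$ and $\varepsilon=\lambda^\beta$;
- for anchored pairs, $\lambda=k^{-1/(10d+2)}$ and $\varepsilon=\lambda+\sigma^{\min\{\beta,3\}}$.

In both cases $\varepsilon\le\sigma^\kappa+k^{-1/(10d+2)}$.

**Step 1: fluctuation.** Expanding the convolution writes each statistic as
$$T(f)=k^{-1}\sum_j\int f(w)\,\Xi(w,\tilde X_j)\,dw.$$
The smoothing bandwidth is at least $\sigma$, so $|\Xi|\le C\lambda^{-3d}$. Also $\Xi=0$ unless $w$ is within distance one of an observed endpoint. Since $|f(w)|\le M(1+\|w\|)$,
$$\mathbb E\sup_{f\in\mathcal F}|T(f)-\mathbb ET(f)|\le\frac{C}{\lambda^{3d}\sqrt k}\int(1+\|w\|)\,\mathbb P(\|\tilde X\|\ge\|w\|-1)^{1/2}dw\le\frac{C}{\lambda^{3d}\sqrt k}.$$
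There are at most $C\lambda^{-2d}$ statistics. By Markov's inequality, with probability at least $3/4$, all deviations are at most $C\lambda^{-5d}k^{-1/2}\le C\varepsilon$.

**Step 2: two-sided bias.** On the segment $[X,\tilde X]$, (10) gives $|F|\le\operatorname{osc}f+C\lambda+C\|\xi\|$ and $\|D^jF\|\le C\lambda^{1-j}$ for $j=1,2,3$. Thus
$$\|D^3(\chi_{a,\alpha}F)\|\le C\lambda^{-3}(\operatorname{osc}f+\lambda+\|\xi\|).$$
This derivative vanishes on the segment unless $\|\xi\|\ge\|X-a\|-3\lambda$. By (9), Cauchy–Schwarz, and the sub-Gaussian tail, the conditional bias is at most
$$C(\sigma/\lambda)^3(\operatorname{osc}f+\lambda)\exp\big\{-c\,(\|X-a\|/\lambda-3)_+^2\big\}.$$
Summing over shells bounds the expectation of the exponential by $C\lambda^n$. Since $(\sigma/\lambda)^3\le\lambda^{\beta-1}$, adding the smoothing error gives
$$|\mathbb ET_{a,\alpha}(f)-T^0_{a,\alpha}(f)|\le C\varepsilon+C\lambda^{\beta-1}\operatorname{osc}f.$$

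**Step 3: anchored bias.** Equations (9) and (10), with $\tau=\max\{\sigma,\lambda\}$, give
$$|\mathbb ET_a(f)-T^0_a(f)|\le C\big(\tau^\beta+\sigma^3\tau^{\min\{\beta-3,0\}}\big)\le C\varepsilon.$$

**Step 4: risk.** Work on the event of Step 1. Every $f=w^\top h$ with $\|w\|\le1$ lies in $\mathcal F$ and has $T^0(f)=0$ and $\operatorname{osc}f=0$. It is therefore feasible when $C_1$ is large. Solving the source problem to accuracy $B\varepsilon$ gives source risk at most $R^*+B\varepsilon$.

For anchored pairs, Lemma 4 gives $\operatorname{osc}f\le C\varepsilon$ for every feasible $f$. For two-sided pairs and small $\lambda$, Lemma 3 gives
$$\operatorname{osc}f\le C\varepsilon+C\lambda^{\beta-1}\operatorname{osc}f,$$
and the last term can be absorbed. If $\lambda$ exceeds a fixed constant, then $\operatorname{osc}f\le C\varepsilon$ holds for all of $\mathcal F$.

Proposition 1(a) now bounds the excess target risk by $CB\varepsilon$. The zero score gives the alternative bound $\log2$. ∎

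### B.3 Upper bounds in Theorem 4

Let $P$ project onto the range of $\Sigma$. By continuity and positivity of the design, every clean feature difference lies in this range. Hence
$$\sqrt g\,\|Pw\|\le\operatorname{osc}(w^\top\phi)\le C\|Pw\|.\tag{11}$$
Each reference probe has a coefficient $w_*$ with $Pw_*=0$ and $\|w_*\|\le BM$.

**Part (a).** We compare $\hat\Sigma$ with the clean empirical matrix $\Sigma_k=k^{-1}\sum_jH(X_j)$. Put $e=\sigma^3+\sigma/\sqrt k$. Given the clean pairs, the matrices $\mathcal AH(\tilde X_j)-H(X_j)$ are independent. Their means are $O(\sigma^3)$ by (9), and their second moments are $O(\sigma^2)$. For $k\ge C$, with probability at least $3/4$,
$$\|\hat\Sigma-\Sigma_k\|\le Ce,\qquad\|\Sigma_k-\Sigma\|\le g/2.$$

On this event, $\Sigma_k$ has the same range as $\Sigma$ and has spectrum in $\{0\}\cup[g/2,\infty)$. For such a matrix, a symmetric perturbation of norm $e'\le g/8$ moves the spectral projector above $g/4$ by at most $4e'/g$ (Davis and Kahan, 1970). The distance between orthogonal projectors never exceeds one, so $\|\hat P-P\|\le Ce$ in all cases.

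The coefficient $(\mathrm{Id}-\hat P)w_*$ is feasible, and its score differs from that of $w_*$ by at most $CBe$ on $\Omega$. By (11), every feasible score has oscillation at most $CBe$. Proposition 1(a) completes the proof.

**Part (b).** If $\phi$ is linear, then $H$ is quadratic and (1) removes the bias in part (a).

If $\phi$ is quadratic and the pairs are anchored, use (3) with $f=w^\top\phi$ and no smoothing. By (1), the statistics are unbiased. Apply Lemma 4 to $(Pw)^\top\phi$, whose Lipschitz constant on $\Omega$ is at most $C\|Pw\|$. With $\lambda$ a small fixed constant, (11) gives
$$\|Pw\|\le C\max_a|T^0_a(w^\top\phi)|.$$
Decompose
$$w^\top\big(\phi(x)-\mathcal A\phi(\tilde x')\big)=(Pw)^\top\big(\phi(x)-\phi(x')\big)+w^\top\big(\phi(x')-\mathcal A\phi(\tilde x')\big).$$
The two random vectors on the right have second moments $O(1)$ and $O(\sigma^2)$. There are boundedly many centers, so Chebyshev's inequality gives, with probability at least $3/4$ and for all $w$,
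$$\max_a|T_a(w^\top\phi)-T_a^0(w^\top\phi)|\le C(\|Pw\|+\sigma\|w\|)/\sqrt k.$$

For large $C_1$ and $k\ge C$, the constraints $\|w\|\le BM$ and $\max_a|T_a|\le C_1B\sigma/\sqrt k$ therefore admit every $w_*$ and force $\|Pw\|\le CB\sigma/\sqrt k$. Minimize the source risk under these constraints, and apply (11) and Proposition 1(a). ∎
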